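# A Short Proof of the Error Bound for Kernel Approximation via Empirical Orthogonal Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel can be approximated by the leading eigenfunctions of its integral operator under an estimated input distribution. Mukuta and Harada bounded the resulting error in the Gram matrix, in expectation and with high probability, by combining Mercer's theorem with Hoeffding's inequality. In this paper, we give a short proof that quotes neither result. Mercer's theorem is eliminated by subtracting finitely many Fourier terms from the feature map. The concentration step is written out using the classical second-derivative argument. The proof also halves the term that measures the mismatch between the distributions, and it applies when the Mercer expansion fails at the sample points. An example shows that the resulting constants are optimal.

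## 1. Introduction

Replacing a kernel by an inner product of $D$ explicit features makes kernel methods practical on large datasets. Mukuta and Harada [9] obtain such features by fitting a density to the data and diagonalizing the kernel with respect to that density. Their main result [9, Theorem 3.1] bounds the spectral norm of the Gram matrix error by three terms: the discarded eigenvalues, the $L_1$ distance between the true and fitted densities, and a sampling fluctuation.

Their proof is brief, but it starts from the Mercer expansion

$$k(x,y)=\sum_{n\ge0}\lambda_n\psi_n(x)\psi_n^*(y). \tag{1}$$

Establishing Eq. (1) is the deepest part of the argument. The classical theorem concerns compact domains, so the main application, the Gaussian kernel on $\mathbb R^d$, needs an extension of it. Moreover, the eigenfunctions belong to the fitted density, whereas Eq. (1) is evaluated at points drawn from the true density. If the supports differ, Eq. (1) can be false at these points.

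In this paper, we show that the bound does not depend on Eq. (1). We expand the feature map instead of the kernel. The pointwise identities we need then involve only finite sums, and the eigenvalue tail comes from Parseval's identity. We make three contributions:

- We prove the full theorem from Parseval's identity, the Cauchy–Schwarz inequality and Taylor's formula, without a series expansion of the kernel, a second operator, or a trace.
- We reduce the coefficient of the $L_1$ distance from $\kappa$ to $\kappa/2$, and impose no condition on continuity, compactness or supports.
- We show that the constants cannot be reduced further.

## 2. Related work

Truncation errors are usually analyzed in one of two ways. We review both, and then the probabilistic tool.

### 2.1. Truncated Mercer expansions

Given Eq. (1), the error matrix is positive semidefinite, so its norm is at most the sum of its diagonal entries. Braun [2] used this reduction when the sampling distribution is the one that defines the eigenfunctions. Daskalakis *et al.* [3] applied a bound of the same type to Gaussian process regression. Mukuta and Harada [9] allowed the two distributions to differ, and theirs is the only earlier proof of the full theorem that we know. We retain their reduction to the diagonal and their change of distribution. Steinwart and Scovel [14] studied when Eq. (1) holds on general domains.

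### 2.2. Residuals in feature space

Shawe-Taylor *et al.* [13] analyzed kernel principal component analysis (PCA) through squared projection residuals. Such residuals can be related to the integral operator through the covariance operator on the feature space, which has the same nonzero spectrum; see Rosasco *et al.* [10]. Santin and Schaback [11] expressed the integrated squared residual as an eigenvalue tail. Hayakawa *et al.* [4, Proposition 1] gave a Parseval-type formula for Nyström residuals that is close to our Eq. (8).

The expansion we use is the classical Schmidt, or Karhunen–Loève, expansion [12]. Its truncation error is often computed from Mercer's theorem [6]. We need the error only after integration, where Mercer's theorem is unnecessary.

### 2.3. Concentration of bounded sums

The fluctuation term in [9] comes from Hoeffding's inequality [5]. Our last step is the standard proof that bounds the second derivative of the log moment generating function [1, Lemma 2.2]. We include it for completeness and claim no novelty for it.

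## 3. Proposed proof

### 3.1. Setting

Let $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$ be a kernel on $X$, where $\Phi$ is a measurable map into a separable Hilbert space, which we take to be $\ell_2$. Inner products are linear in the first argument, and $^*$ denotes complex conjugation. We assume that $k(x,x)\le\kappa$ for all $x$, where $\kappa>0$.

Let $p_{\rm true}$ and $p_{\rm app}$ be probability densities with respect to a measure $dx$, and write $d\mu=p_{\rm app}\,dx$. The method starts from the eigendecomposition of the operator $(T_kf)(x)=\int k(x,y)f(y)\,d\mu(y)$. That is, the functions $\psi_n$ are orthonormal in $L_2(\mu)$, the operator $T_k$ vanishes on their orthogonal complement, and

$$\int k(x,y)\psi_n(y)\,d\mu(y)=\lambda_n\psi_n(x)\qquad(x\in X), \tag{2}$$

with $\lambda_0\ge\lambda_1\ge\cdots>0$. Eq. (2) fixes the value of $\psi_n$ at every point. If there are finitely many eigenvalues, sums run over the existing indices. The approximate kernel is

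$$k_{\rm app}(x,y)=\sum_{n<D}\lambda_n\psi_n(x)\psi_n^*(y).$$

Let $K_{\rm true}$ and $K_{\rm app}$ be the Gram matrices of $k$ and $k_{\rm app}$ on independent samples $x_1,\dots,x_N$ from $p_{\rm true}$. As in the proof in [9], $p_{\rm app}$ is fixed. If it is estimated from separate data, we condition on those data.

This setting contains that of [9]. If Eq. (1) holds, take $\Phi(x)=(\lambda_n^{1/2}\psi_n(x))_n$. For each $x$, the series in Eq. (1) converges in $L_2(\mu)$ because $\sum_n\lambda_n^2|\psi_n(x)|^2\le\lambda_0\kappa$, so Eq. (2) holds at every point.

### 3.2. Bound on the approximation error

**Theorem 3.1.** *Let*

$$\varepsilon=\sum_{n\ge D}\lambda_n+\frac\kappa2\int_X|p_{\rm true}(x)-p_{\rm app}(x)|\,dx .$$

*Then*

$$E\|K_{\rm true}-K_{\rm app}\|_2\le N\varepsilon. \tag{3}$$

*Moreover, for each $0<\delta<1$, with probability larger than $1-\delta$,*

$$\|K_{\rm true}-K_{\rm app}\|_2\le N\varepsilon+\sqrt{\frac{N\kappa^2}{2}\log\frac1\delta}. \tag{4}$$

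Theorem 3.1 of [9] follows by increasing $\kappa/2$ to $\kappa$ in the definition of $\varepsilon$.

*Proof.* **The residual.** Let $u_n=\int\Phi\,\psi_n^*\,d\mu\in\ell_2$ be the Fourier coefficients of $\Phi$. Eq. (2) and its integral against $\psi_m^*$ read

$$\langle\Phi(x),u_n\rangle=\lambda_n\psi_n(x),\qquad \langle u_m,u_n\rangle=\lambda_n\mathbf 1\{m=n\}. \tag{5}$$

Put $v(x)=\Phi(x)-\sum_{n<D}\psi_n(x)u_n$ and $r(x)=\|v(x)\|^2$. Multiplying out with Eq. (5) gives

$$\langle v(x),v(y)\rangle=k(x,y)-2k_{\rm app}(x,y)+k_{\rm app}(x,y)=k(x,y)-k_{\rm app}(x,y). \tag{6}$$

Taking $y=x$ shows that $0\le r\le\kappa$. The spectral norm is at most the Frobenius norm, so Cauchy–Schwarz yields

$$\|K_{\rm true}-K_{\rm app}\|_2\le\Big(\sum_{i,j}r(x_i)r(x_j)\Big)^{1/2}=\sum_{i=1}^N r(x_i). \tag{7}$$

If $f$ is orthogonal to every $\psi_n$, then $\|\int\Phi f^*d\mu\|^2=\langle T_kf,f\rangle=0$. Each coordinate of $\Phi$ therefore lies in the closed span of the $\psi_n$. Parseval's identity, summed over the coordinates of $v$, gives

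$$\int r\,d\mu=\sum_{n\ge D}\|u_n\|^2=\sum_{n\ge D}\lambda_n. \tag{8}$$

**The expectation.** Expectations are taken under $p_{\rm true}$. Put $w=r-\kappa/2$, so that $|w|\le\kappa/2$. Since both densities integrate to one,

$$Er=\int r\,d\mu+\int w\,(p_{\rm true}-p_{\rm app})\,dx\le\varepsilon. \tag{9}$$

Together with Eq. (7), this proves Eq. (3).

**The tail.** Since $w$ is bounded, we may differentiate $L(t)=\log Ee^{tw}$ under the expectation. We obtain $L(0)=0$, $L'(0)=Ew$ and

$$L''(t)=\frac{E[w^2e^{tw}]}{E[e^{tw}]}-L'(t)^2\le\frac{\kappa^2}4 .$$

Taylor's formula gives $Ee^{t(r-Er)}=e^{L(t)-tL'(0)}\le e^{\kappa^2t^2/8}$.

Let $s$ be the square root in Eq. (4), let $t=4s/(N\kappa^2)$, and let $Y=\sum_i(r(x_i)-Er)-s$. By Eqs. (7) and (9), Eq. (4) can fail only if $Y>0$. The strict inequality $\mathbf 1\{Y>0\}<e^{tY}$ always holds, so by independence

$$P(Y>0)<Ee^{tY}\le e^{N\kappa^2t^2/8-ts}=e^{-2s^2/(N\kappa^2)}=\delta .\qquad\square$$

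### 3.3. Gaussian case

For $k(x,y)=\exp(-b\|x-y\|^2)$ on $\mathbb R^d$, the power series of $\exp(2b\,x\cdot y)$ provides the feature map

$$\Phi(x)=\Big(e^{-b\|x\|^2}\sqrt{(2b)^{|\nu|}/\nu!}\;x^\nu\Big)_{\nu\in\mathbb N_0^d}.$$

Theorem 3.1 thus applies with $\kappa=1$ to every fitted density. In particular, it covers the normalized Hermite features used in [9] for a Gaussian density, with no appeal to a noncompact version of Mercer's theorem.

### 3.4. Relation to the earlier arguments

Both approaches of Section 2 supply the same two facts: $k-k_{\rm app}$ is a kernel, and its diagonal integrates to the eigenvalue tail. They differ from our proof in the work needed once the eigendecomposition is given.

The route through Mercer's theorem [8] first establishes Eq. (1). The usual proof shows that the eigenfunctions are continuous, turns positivity of the remainder operators into pointwise inequalities, proves that the series converges uniformly in each variable, and identifies its limit. The two facts are then read off from the tail of the series.

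The route through kernel PCA introduces the covariance operator, shows that it is trace class, and computes its trace. It then matches the eigenvalues and eigenvectors of that operator with those of $T_k$.

Here the two facts are Eqs. (6) and (8). They require one finite multiplication and one use of Parseval's identity, and this is where the simplification lies. If Eq. (1) and Hoeffding's inequality are both taken for granted, the remaining deduction in [9] is already only a few lines long. Our proof has about the length of the one printed there, while leaving neither result to be supplied.

## 4. Examples

### 4.1. Failure of the Mercer expansion

Let $X=[0,2]$ and $k(x,y)=\min(x,y)$, with feature map $\Phi(x)=\mathbf 1_{[0,x]}\in L_2[0,2]$. Let $p_{\rm app}$ be uniform on $[0,1]$ and $p_{\rm true}$ uniform on $[0,2]$. By Eq. (2), every $\psi_n$ is constant on $[1,2]$, whereas $k(x,x)=x$. Hence Eq. (1) fails at $(x_i,x_i)$ with probability at least $1/2$. Theorem 3.1 still applies.

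### 4.2. Optimality of the constants

Let $X=\{0,1\}$ with counting measure, $k(x,y)=\kappa\mathbf 1\{x=y\}$ and $D=1$. Let $p_{\rm app}(1)=\alpha\in(0,1/2)$ and $p_{\rm true}(1)=\beta\ge\alpha$. The eigenvalues are $\kappa(1-\alpha)$ and $\kappa\alpha$, and $k-k_{\rm app}=\kappa\mathbf 1\{x=y=1\}$. Thus

$$\|K_{\rm true}-K_{\rm app}\|_2=\kappa S,\qquad S\sim{\rm Binomial}(N,\beta),\qquad \varepsilon=\kappa\alpha+\kappa(\beta-\alpha)=\kappa\beta .$$

Eq. (3) is therefore an equality. Taking $\beta=\alpha$, or letting $\alpha\to0$, shows that neither coefficient in $\varepsilon$ can be lowered.

Now let $\beta=1/2$, and suppose that Eq. (4) holds with last term $c\kappa\sqrt{N\log(1/\delta)}$ for some constant $c>0$. Letting $N\to\infty$, the central limit theorem gives

$$P\big(G>2c\sqrt{\log(1/\delta)}\big)\le\delta$$

for a standard normal $G$. The left side is $\delta^{2c^2+o(1)}$ as $\delta\to0$, so $c\ge1/\sqrt2$, which is the constant in Eq. (4).

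This example also shows that the theorem contains Hoeffding's bound for the binomial distribution. Every proof must therefore include or quote a sharp concentration argument.

## 5. Conclusion

We proved the error bound of Mukuta and Harada by subtracting $D$ Fourier terms from the feature map. The squared length of the residual controls the Gram matrix error, lies in $[0,\kappa]$, and integrates to the eigenvalue tail. Centering it at $\kappa/2$ gives both the mismatch term and the fluctuation term with optimal constants. Pointwise convergence of the kernel's eigenfunction expansion is never used.

A natural next step is to treat a density fitted to the same points that form the Gram matrix. The residuals are then dependent, and a stability condition on the estimator, combined with the method of bounded differences [7], might replace independence.
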